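# Necessary and sufficient conditions for distributed dual decomposition with coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of private convex costs under local constraints and a common resource constraint, exchanging multiplier estimates over a time-varying network. Falsone, Margellos, Garatti and Prandini proved that distributed dual decomposition solves this problem if the weights are doubly stochastic, the intervals between communications are bounded, and the step-size is common and square summable. We replace these hypotheses with exact conditions, valid for arbitrary row-stochastic weights and bounded, uncoordinated step-sizes. The multipliers approach the dual optimal set on every problem if and only if one linear recursion, independent of the problem, converges to the averaging matrix. The primal averages approach the optimal set on every problem if and only if a weighted-mean form of this condition holds. We also give a causal step-size rule whose multipliers converge on every network on which some bounded schedule achieves this. The rule removes the bound on the communication intervals altogether.

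## 1 Introduction

Agents that share limited resources can coordinate through prices. Each agent responds optimally to its own price estimate, corrects the estimate according to its resource usage, and averages it with those of its neighbors. No central unit is needed, and costs and constraints are never transmitted.

Falsone, Margellos, Garatti and Prandini [1] analyzed this scheme for convex problems with compact local sets and a Slater point. They proved that the estimates converge to a common dual optimizer and that running averages of the responses approach the primal optimal set. Their weights are doubly stochastic, with diagonal and nonzero entries at least $\eta>0$. The recurrent links form a strongly connected graph, and each is active at least once every $T$ iterations. The step-size is common, non-increasing, square summable and not summable.

These conditions are sufficient. In this paper we determine conditions that are also necessary, separately for the dual and the primal conclusion. We then identify the networks on which suitable step-sizes exist, and show that the agents can generate them online. To our knowledge, no such characterization was available. The relation to earlier work is as follows; see also Table 1.

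- **a.** Distributed subgradient methods [2] have been extended to step-sizes that are not square summable [3] and to column-stochastic weights [4], also with coupling constraints [5]. These results keep bounded communication intervals, while [6] imposes connectivity in conditional expectation. All of them prove consensus first. Our criteria also cover weights under which plain averaging never reaches consensus.
- **b.** Convergence without a bound $T$ is known for other algorithms, with strongly convex costs on undirected graphs [7] or with an exchange of cutting planes [8]. For the unchanged algorithm of [1] with step-size $\beta/(k+1)$, we show that the exact requirement is connectivity over intervals of length $o(k)$. With our step-size rule the intervals are unrestricted.
- **c.** For row-stochastic weights, step-sizes can be corrected online if the graph is fixed [9] or periodic [10]. The correction in [10] for general switching graphs depends on future weights. The method of [11] handles switching graphs for smooth costs through an inner averaging protocol. That protocol resets each agent's own share in a tracking vector to $1/m$, and our rule uses the same device. Our rule needs one exchange per iteration and works whenever any bounded schedule does.
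- **d.** Faster rates are available with several exchanges per iteration [12] or with strong convexity [13], on uniformly connected networks. We do not improve those rates.

| | [1] | [5] | [9] | Theorems 1, 2 | Theorem 4 |
|---|---|---|---|---|---|
| Stochastic weights | doubly | column | row | row | row |
| Network | bounded intervals | bounded intervals | fixed | arbitrary | arbitrary |
| Step-sizes | prescribed | prescribed, rescaled | prescribed, rescaled | any bounded | self-tuned |
| Condition given | sufficient | sufficient | sufficient | exact | exact |

*Table 1. Convergence results for distributed subgradient schemes. Reference [9] treats a common decision variable.*

The proofs use absolute probability sequences [14, 15], primal averaging [16], and the perturbed Lyapunov functions of stochastic approximation [17], where exact noise conditions are known [18]. The main new tool is a perturbed Lyapunov function that is *jointly convex* in the multiplier and the perturbation, so that no averaging step can increase it.

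Section 2 states the problem and the results, and Section 3 proves them. Section 4 gives examples and Section 5 concludes.

## 2 Distributed constrained optimization

### 2.1 Problem statement and proposed solution

For $m\ge2$ agents, consider

$$
\mathcal P:\quad \min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad g(x)=\sum_{i=1}^m g_i(x_i)\le0,
$$

where $X=X_1\times\dots\times X_m$, $X_i\subseteq\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^p$. Let $f^\star$ and $X^\star$ be the optimal value and the optimal set. Let $\Lambda^\star$ be the set of maximizers over $\lambda\ge0$ of $\varphi(\lambda)=\min_{x\in X}\{f(x)+\lambda^\top g(x)\}$.

The weight matrix $A(k)$ has entry $a^i_j(k)$ in row $i$ and column $j$. Write $\Phi(k,s)=A(k-1)\cdots A(s)$, with $\Phi(s,s)=I$. Every sequence of row-stochastic matrices admits probability vectors $\pi(k)$ such that

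$$\pi(k+1)^\top A(k)=\pi(k)^\top,\qquad k\ge0; \tag{1}$$

see [14]. Fix such a sequence. Given step-sizes $c_i(k)$, put

$$\omega_i(k)=\pi_i(k+1)c_i(k),\qquad S_i(N)=\sum_{k<N}\omega_i(k),\qquad S(N)=\sum_iS_i(N).$$

**Algorithm 1.** Choose $\lambda_i(0)\ge0$ and $\hat x_i(0)\in X_i$. For $k=0,1,\dots$, agent $i$ computes

1. $\ell_i(k)=\sum_j a^i_j(k)\lambda_j(k)$;
2. $x_i(k+1)\in\arg\min_{x_i\in X_i}\{f_i(x_i)+\ell_i(k)^\top g_i(x_i)\}$;
3. $\lambda_i(k+1)=[\ell_i(k)+c_i(k)g_i(x_i(k+1))]_+$;
4. $\hat x_i(k+1)=\sum_{s\le k}\omega_i(s)x_i(s+1)/S_i(k+1)$, or $\hat x_i(0)$ if the denominator vanishes.

For doubly stochastic weights we take $\pi_i=1/m$. With a common step-size, this is exactly the algorithm of [1]. Steps 1–3 never use $\pi$.

Our conditions are expressed through a *ledger* $z_i(k)\in\mathbb R^m$, defined by

$$z_i(0)=0,\qquad \bar z_i(k)=\sum_ja^i_j(k)z_j(k),\qquad z_i(k+1)=\frac{\bar z_i(k)+c_i(k)e_i}{1+c_i(k)}, \tag{2}$$

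where $e_i$ is the $i$th unit vector. The entry $z_{ij}(k)$ is the discounted share of agent $j$ in the estimate held by agent $i$. Let $Z(k)=[z_{ij}(k)]$ and $J=\mathbf 1\mathbf 1^\top/m$. Define the imbalance and its weighted sum by

$$\rho_i(k)=\|\bar z_i(k)-\mathbf 1/m\|_1+c_i(k),\qquad E(N)=\sum_{k<N}\sum_i\omega_i(k)\rho_i(k).$$

For prescribed step-sizes, the ledger is only a tool of the analysis. Agents that know $m$ and their own index can also run (2) and use the *self-tuned step-size*

$$c_i(k)=\frac{1-m\,\bar z_{ii}(k)}{m-1}. \tag{3}$$

This adds $m$ numbers to each message, none of which depends on the problem data.

### 2.2 Structural and communication assumptions

The first three assumptions are those of [1].

**Assumption 1 [Convexity].** The sets $X_i$, the functions $f_i$ and the components of $g_i$ are convex.

**Assumption 2 [Compactness].** The sets $X_i$ are compact.

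**Assumption 3 [Slater's condition].** Some $\tilde x\in\operatorname{relint}X$ satisfies $g(\tilde x)\le0$, strictly in every component of $g$ that is not affine.

The next one is our only standing assumption on the network and the step-sizes.

**Assumption 4 [Weights and step-sizes].** Every $A(k)$ is row-stochastic, and $0\le c_i(k)\le\bar c$ for some finite $\bar c$.

We shall use three conditions. In the last one, $P_j=I-e_je_j^\top$.

- **(D)** $Z(k)\to J$.
- **(P)** $S(k)\to\infty$ and $E(k)/S(k)\to0$.
- **(L)** For all $j$ and $s$, $\ P_jA(k)\,P_jA(k-1)\cdots P_jA(s)\to0$ as $k\to\infty$.

Condition (L) says that every agent can lead: if it holds its value fixed while the others average, they converge to that value. We call the weights *ergodic* if, for every $s$, $\Phi(k,s)$ converges to a matrix with equal rows.

### 2.3 Statement of the main results

Assumption 4 holds throughout. For given weights and step-sizes, a *run* is an execution of Algorithm 1 on a problem satisfying Assumptions 1–3, with any dimensions, initialization and choice of minimizers.

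**Theorem 1 [Dual optimality].** *Every run satisfies $\operatorname{dist}(\lambda_i(k),\Lambda^\star)\to0$ for all $i$ if and only if (D) holds.*

**Theorem 2 [Primal optimality].** *Every run satisfies $\operatorname{dist}(\hat x(k),X^\star)\to0$ if and only if (P) holds. Condition (D) implies (P). Moreover, in every run and whenever $S(k)>0$,*

$$|f(\hat x(k))-f^\star|+\|[g(\hat x(k))]_+\|\le C\,\frac{1+E(k)}{S(k)}, \tag{4}$$

*where $C$ depends only on the problem, the initial multipliers and $\bar c$.*

**Theorem 3 [Summable imbalance].** *Suppose that (D) holds, $E(k)$ is bounded and $\inf_{i,k}\pi_i(k)>0$.*

*(a) The conclusion $\operatorname{dist}(\hat x(k),X^\star)\to0$ holds with Assumption 3 replaced by feasibility of $\mathcal P$.*

*(b) If the weights are ergodic, then in every run all $\lambda_i(k)$ converge to one point of $\Lambda^\star$.*

The assumptions of [1] imply those of Theorem 3 (Section 4), so both theorems of [1] are special cases.

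**Theorem 4 [Self-tuned step-sizes].** *For any row-stochastic weights, the following are equivalent:*

1. *condition (L) holds;*
2. *some bounded step-sizes, possibly chosen with knowledge of all future weights, satisfy (D);*
3. *the step-sizes (3) satisfy (D).*

*The step-sizes (3) always lie in $[0,1]$ and give $E(k)\le6$.*

The conditions become graph conditions when the self-weights are bounded below. For a nonempty proper set $U$ of agents, let $\operatorname{fl}_U(k)=\sum_{i\in U,\,j\notin U}a^i_j(k)$ be the flow into $U$.

**Corollary 1 [Prescribed step-sizes].** *Let the weights be doubly stochastic with $a^i_i(k)\ge\eta>0$. Let the step-size $c(k)$ be common, with $c(k)\to0$ and $\sum_kc(k)=\infty$. Put $I(k,\tau)=\{s\ge k:\ c(k)+\dots+c(s)\le\tau\}$. Then (D) holds if and only if, for every $U$ and $\tau>0$,*

$$\sum_{s\in I(k,\tau)}\operatorname{fl}_U(s)\ge1\quad\text{for all large }k. \tag{5}$$

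*If $c(k)=\beta/(k+1)$ and all nonzero weights are at least $\eta$, this means that, for every $\varepsilon>0$ and all large $k$, the links active during $[k,(1+\varepsilon)k]$ form a strongly connected graph.*

In particular, no prescribed common step-size works on all networks whose recurrent links are strongly connected. Rule (3) does, under the weight assumptions of [1].

**Corollary 2 [Unbounded intervals, unbalanced weights].** *With the step-sizes (3), both conclusions of Theorem 3 hold in each of the following cases.*

*(a) The weights are doubly stochastic, $a^i_i(k)\ge\eta>0$, and $\sum_k\operatorname{fl}_U(k)=\infty$ for every $U$.*

*(b) The network assumptions of [1] hold, except that the columns of $A(k)$ need not sum to one.*

*If $\sum_k\operatorname{fl}_U(k)<\infty$ for some $U$, no bounded step-sizes satisfy (D).*

Case (a) contains the setting of [1] with the bound $T$ deleted, and the whole algorithm is then causal. In case (b), steps 1–3 are causal, but the vectors $\pi(k)$ in step 4 generally depend on future weights.

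## 3 Convergence and optimality analysis

We first derive one-step relations for a single agent and then prove the results in order. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the problem, the initial multipliers and $\bar c$.

### 3.1 Error relations

Put $y_i=z_i-\mathbf 1/m$ and $r_i=-\mathbf 1^\top y_i$, and define $\bar y_i,\bar r_i$ likewise from $\bar z_i$. When a pair $(i,k)$ is understood, we write $c,\rho,\ell$ for $c_i(k),\rho_i(k),\ell_i(k)$. For a function $\Theta(\lambda,y)$ we write

$$\Theta_i(k)=\Theta(\lambda_i(k),y_i(k)),\qquad\bar\Theta=\Theta(\ell_i(k),\bar y_i(k)),\qquad\Theta^+=\Theta_i(k+1).$$

By (2), $z_i\ge0$, $0<r_i\le1$, $\|y_i\|_1\le2$, and

$$y^+-\bar y=c\,(e_i-\mathbf 1/m-y^+),\qquad \bar r=(1+c)r^+,\qquad\|y^+\|_1\le2\rho. \tag{6}$$

Step 3 can be written as

$$\lambda^+=\ell+c\,g_i(x_i(k+1))+n,\qquad n\ge0,\quad n^\top\lambda^+=0,\quad\|n\|\le Cc.$$

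For an array $\sigma_i(k)$, let $\langle\sigma\rangle_N=\sum_{k<N}\sum_i\pi_i(k+1)\sigma_i(k)$. Thus $\langle c\rangle_N=S(N)$ and $\langle c\rho\rangle_N=E(N)$. If $\Theta$ is convex, then $\bar\Theta\le\sum_ja^i_j(k)\Theta_j(k)$, and (1) gives

$$\sum_i\pi_i(N)\Theta_i(N)-\sum_i\pi_i(0)\Theta_i(0)\le\langle\Theta^+-\bar\Theta\rangle_N, \tag{7}$$

with equality if $\Theta$ is affine. We also use

$$\sqrt{\Theta^+}-\sqrt{\bar\Theta}\le\frac{\Theta^+-\bar\Theta}{2\sqrt{\bar\Theta}}\qquad\text{for }\Theta>0. \tag{8}$$

Fix $x^\star\in X^\star$ and set $d_i=g_i(x_i^\star)-g(x^\star)/m$, so that $\sum_id_i=0$. Define

$$\tilde L_i(x_i,\lambda)=f_i(x_i)-f_i(x_i^\star)+\lambda^\top(g_i(x_i)-d_i),\qquad\Delta_i(\lambda)=-\min_{x_i\in X_i}\tilde L_i(x_i,\lambda).$$

Each $\Delta_i$ is convex and Lipschitz. Taking $x_i=x_i^\star$ shows that $\Delta_i\ge0$ on $\mathbb R^p_+$. Their sum is $\Delta=f^\star-\varphi$.

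Under Assumptions 1–3, $\Lambda^\star$ is nonempty and there is no duality gap [19, Theorem 28.2]. Hence $\Delta_i(\nu)=0$ and $\tilde L_i(\cdot,\nu)\ge0$ on $X_i$ for every $\nu\in\Lambda^\star$.

Assumption 3 allows equality constraints, so $\Lambda^\star$ may be unbounded. Let $\Pi$ be the orthogonal projection onto the span of $g(X)$, let $K=\{\lambda\ge0:\Pi\lambda=0\}$, and fix $\mu\in\Lambda^\star$. Since $\varphi$ depends only on $\Pi\lambda$, we have $\mu+K\subseteq\Lambda^\star$. Every vector $g_i(x_i)-d_i$ lies in the range of $\Pi$, because $g_i(x_i)-g_i(x^\star_i)$ is a difference of two values of $g$.

**Lemma 1.** *Under Assumptions 1–3, $\operatorname{dist}(\lambda,\mu+K)\le C(1+\Delta(\lambda))$ for all $\lambda\ge0$. For each $\varepsilon>0$ there is $\gamma\in(0,1]$ such that $\lambda\ge0$ and $\Delta(\lambda)\le\gamma$ imply $\operatorname{dist}(\lambda,\Lambda^\star)\le\varepsilon$.*

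*Proof.* Suppose that $\lambda\ge0$ and $\lambda^\top g\ge0$ on $X$. Evaluation at $\tilde x$ shows that $\lambda$ vanishes on the non-affine components. The affine function $\lambda^\top g$ then attains its minimum, zero, at a relative interior point. So it vanishes on $X$, and $\Pi\lambda=0$.

The cone $\Pi\mathbb R^p_+$ is finitely generated, hence closed. Compactness of its unit vectors gives $\sigma>0$ with $\min_X\lambda^\top g\le-\sigma\|\Pi\lambda\|$ for all $\lambda\ge0$. Therefore $\varphi(\lambda)\le\max_Xf-\sigma\|\Pi\lambda\|$, and $\|\Pi\lambda\|\le C(1+\Delta(\lambda))$.

Hoffman's theorem [20] bounds the distance to a nonempty polyhedron by a multiple of the constraint residual, uniformly in the right-hand side. It gives

$$\operatorname{dist}\big(\lambda,\{\lambda'\ge0:\Pi\lambda'=\Pi\nu\}\big)\le C\|\Pi(\lambda-\nu)\|\qquad(\lambda,\nu\ge0).$$

Taking $\nu=0$ proves the first claim. For the second, suppose $\lambda^l\ge0$ and $\Delta(\lambda^l)\to0$. Along a subsequence, $\Pi\lambda^l\to\Pi\nu$ for some $\nu\ge0$, and $\nu\in\Lambda^\star$ by continuity. The displayed bound gives $\operatorname{dist}(\lambda^l,\Lambda^\star)\to0$ along this subsequence, which proves the claim. ∎

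Write $y^j$ for the components of $y\in\mathbb R^m$. For a nonempty closed convex set $\Omega\subseteq\mathbb R^p_+$, define

$$h(y)=\sum_jy^jd_j,\qquad u(\lambda,y)=\lambda-h(y),\qquad Q_\Omega=\tfrac12\operatorname{dist}(u,\Omega)^2.$$

Both $Q_\Omega$ and $\sqrt{1+Q_\Omega}$ are convex in $(\lambda,y)$. For a pair $(i,k)$, put

$$b=g_i(x_i(k+1))-d_i,\qquad G(\nu)=c\,\tilde L_i(x_i(k+1),\nu)+\nu^\top n.$$

Note that $G(\nu)\ge0$ for $\nu\in\Lambda^\star$. By (6),

$$u^+-\bar u=cb+n+c\,h(y^+). \tag{9}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $\mathcal P$ be feasible. If $\nu$ is the projection of $\bar u$ onto $\Omega$, then*

$$Q_\Omega^+\le\bar Q_\Omega-c\,\Delta_i(\ell)-G(\nu)+Cc\rho\sqrt{1+\bar Q_\Omega}.$$

*Proof.* By (9),

$$Q^+_\Omega\le\tfrac12\|u^+-\nu\|^2\le\bar Q_\Omega+(\bar u-\nu)^\top\big(cb+n+c\,h(y^+)\big)+Cc^2.$$

Each of $c$, $\|\bar u-\ell\|$, $\|\bar u-\lambda^+\|$ and $\|h(y^+)\|$ is at most $C\rho$. Since $n^\top\lambda^+=0$, the inner product is at most

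$$c(\ell-\nu)^\top b-\nu^\top n+Cc\rho\,(1+\|\bar u-\nu\|).$$

By step 2, $(\ell-\nu)^\top b=-\Delta_i(\ell)-\tilde L_i(x_i(k+1),\nu)$. ∎

Lemma 2 gives a decrease by the local gap $\Delta_i$ only. The next function converts this into a decrease by the global gap $\Delta$, without comparing the estimates of different agents. For $\delta\in(0,1]$, let $w=[y+2\delta\mathbf 1]_+$ and

$$F(\lambda,y)=Q_{\mu+K}(\lambda,y)+\sum_jw^j\Delta_j(\lambda)+\kappa\,(1+\|w\|^2+\|y\|^2).$$

**Lemma 3.** *Under Assumptions 1–3, there are $\kappa\ge1$ and $C$, independent of $\delta$, with the following properties.*

*(i) On $\{\lambda\ge0,\ \|y\|_1\le2\}$, the function $\sqrt F$ is convex and $(1+\Delta)/C\le\sqrt F\le C(1+\Delta)$.*

*(ii) For every pair $(i,k)$, $\ F^+\le\bar F+Cc\,(1+\Delta(\ell))$.*

*(iii) If $\rho\le\delta$, then $F^+\le\bar F-\frac cm\Delta(\ell)+Cc\delta\,(1+\Delta(\ell))$.*

*Proof.* (i) Since $K\subseteq\ker\Pi$,

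$$Q_{\mu+K}=\tfrac12\|\Pi(u-\mu)\|^2+\tfrac12D^2,\qquad D=\operatorname{dist}\big((I-\Pi)(u-\mu),K\big),$$

and $D$ is convex and nonnegative. Treat $w$ as a free variable. For $x\in X$, consider the quadratic polynomial

$$q_x(\lambda,y,w)=\tfrac12\|\Pi(u-\mu)\|^2-\sum_jw^j\tilde L_j(x_j,\lambda)+\kappa(1+\|w\|^2+\|y\|^2).$$

The vector $v=\sum_jw^j(g_j(x_j)-d_j)$ satisfies $v=\Pi v$ and $\|v\|\le C\|w\|$. Hence

$$
\begin{aligned}
\sum_jw^j\tilde L_j(x_j,\lambda)&=\sum_jw^j\tilde L_j(x_j,\mu)+v^\top\Pi(u-\mu)+v^\top h(y)\\
&\le\tfrac12\|\Pi(u-\mu)\|^2+C(1+\|w\|^2+\|y\|^2).
\end{aligned}
$$

For large $\kappa$, every $q_x$ is therefore nonnegative on the whole space, and so is a sum of squares of affine functions. It follows that $(q_x+D^2/2)^{1/2}$ is convex.

For $w\ge0$, the maximum of these functions over $x\in X$ is $\sqrt F$ with $w$ free. This maximum is convex, and it is nondecreasing in $w\ge0$ because $\Delta_j\ge0$. Substituting the componentwise convex map $w=[y+2\delta\mathbf 1]_+$ preserves convexity.

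The upper bound on $\sqrt F$ follows from Lemma 1. The lower bound holds because $F\ge1+Q_{\mu+K}$, while $\Delta$ is Lipschitz and vanishes on $\mu+K$.

(ii) The variables $\lambda,y,w$ change by $O(c)$, and $c,y,w$ are bounded. Thus $F$ increases by at most $Cc\,(1+\operatorname{dist}(\ell,\mu+K)+\Delta(\ell))$. Apply Lemma 1.

(iii) By (6), $\|\bar y\|_1,\|y^+\|_1\le2\delta$. So $\bar w,w^+\in[0,4\delta]^m$ and $w^+-\bar w=y^+-\bar y$. Using (6) again,

$$
\begin{aligned}
\sum_j(w^+)^j\Delta_j(\lambda^+)-\sum_j\bar w^j\Delta_j(\ell)&\le\sum_j(y^+-\bar y)^j\Delta_j(\ell)+Cc\delta\\
&\le c\,\Delta_i(\ell)-\frac cm\Delta(\ell)+2c\delta\,\Delta(\ell)+Cc\delta.
\end{aligned}
$$

The last term of $F$ changes by $O(c\delta)$. Add Lemma 2 with $\Omega=\mu+K$, use $G(\nu)\ge0$, and bound its error term by Lemma 1. The terms $\pm c\,\Delta_i(\ell)$ cancel. ∎

### 3.2 Proof of Theorem 1

*Sufficiency.* Under (D), $y_i(k)\to0$ and $r_i(k)\to0$. Since $\|e_i-\mathbf 1/m\|_1\ge1$, (6) gives $c_i(k)\to0$. Hence $\rho_i(k)\to0$.

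Fix $\varepsilon\in(0,1)$, take $\gamma$ from Lemma 1, and consider the convex function $H=Q_{\Lambda^\star}+\varepsilon^2F$. When $\rho\le\delta$, Lemmas 1–3 give

$$H^+\le\bar H-\frac{\varepsilon^2c}m\Delta(\ell)+Cc\delta\,(1+\Delta(\ell)).$$

Choose $\delta\le\varepsilon^2$ with $C\delta(1+1/\gamma)\le\varepsilon^2/(2m)$, and $k_0$ such that $\rho_i(k)\le\delta$ for all $i$ and $k\ge k_0$. Put $\alpha=\varepsilon^2\gamma/(2m)$.

If $\Delta(\ell)>\gamma$, then $H^+\le\bar H-\alpha c$. Otherwise $\operatorname{dist}(\ell,\Lambda^\star)\le\varepsilon$ and $\bar F\le C$, so $H^+\le C_0\varepsilon^2$ with $C_0$ independent of $\varepsilon$. Thus

$$H^+\le\max\{C_0\varepsilon^2,\ \bar H-\alpha c\}\qquad(k\ge k_0). \tag{10}$$

Let $M=2\max_iH_i(k_0)$. Choose $\theta\in(0,1]$ with $M\theta\le\alpha$ and $r_i(k_0)^\theta\ge1/2$ for all $i$. We claim that

$$H_i(k)\le C_0\varepsilon^2+Mr_i(k)^\theta\qquad(k\ge k_0).$$

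This holds at $k_0$. If it holds at $k$, then convexity of $H$, concavity of $r^\theta$ and (6) give

$$\bar H\le C_0\varepsilon^2+M\bar r^{\,\theta}\le C_0\varepsilon^2+M(r^+)^\theta+M\theta c,$$

and (10) gives the claim at $k+1$. Since $r_i(k)\to0$ and $h(y_i(k))\to0$, we obtain $\limsup_k\operatorname{dist}(\lambda_i(k),\Lambda^\star)^2\le2C_0\varepsilon^2$. Let $\varepsilon\to0$.

*Necessity.* For $t\in\{0,1\}$, define a problem $\mathcal P_t$ with $p=m$, $x_i=(x_i',x_i'')\in[0,1]^m\times[0,1]^m$, and

$$f_i=\tfrac12\|x_i\|^2+t\,\mathbf 1^\top(x_i'-x_i''),\qquad g_i=e_i-\mathbf 1/m-x_i'+x_i''.$$

Assumptions 1–3 hold, with $X^\star=\{0\}$ and $\Lambda^\star=\{t\mathbf 1\}$. The components of $g_i$ lie in $[-2,2]$. Step 2 returns, componentwise,

$$x_i'=\min\{[\ell-t\mathbf 1]_+,\mathbf 1\},\qquad x_i''=\min\{[t\mathbf 1-\ell]_+,\mathbf 1\}. \tag{11}$$

Consider $\mathcal P_1$, and put $\xi=\lambda-\mathbf 1$ and $\zeta=y-\xi$. For $0<\delta\le1/4$, call a pair $(i,k)$ *regular* if $\|\bar\xi\|_1\le\delta$ and $c\le\delta$. At a regular pair the projection is inactive, and $\xi^+=\bar\xi+c(e_i-\mathbf 1/m-\bar\xi)$. Subtracting this from (6) gives $(1+c)\zeta^+=\bar\zeta-c(\xi^+-\bar\xi)$. Hence

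$$(1+c)\|\zeta^+\|_1\le\|\bar\zeta\|_1+3c\delta\qquad\text{at regular pairs.} \tag{12}$$

Assume that $\lambda_i(k)\to\mathbf 1$ for every initialization. Starting from $\lambda_i(0)=M\mathbf 1$, we have $\lambda_i(k)\ge(Mr_i(k)-2)\mathbf 1$ by induction. Indeed, the bound is trivial if $Mr^+\le2$, and otherwise

$$\lambda^+\ge(M\bar r-2-2c)\mathbf 1\ge(Mr^+-2)\mathbf 1.$$

Thus $\limsup_kr_i(k)\le3/M$ for every $M>0$, so $r_i(k)\to0$.

Now fix one run. The projection is eventually inactive, so $c\,g_i(x_i(k+1))=\lambda^+-\ell\to0$. Since $g_i(x_i(k+1))\to e_i-\mathbf 1/m\ne0$, we get $c_i(k)\to0$. All pairs are therefore regular from some $k_0$ on.

Choose $M'$ such that $\|\zeta_i(k)\|_1\le3\delta+M'r_i(k)$ for all $i$ at $k=k_0$. By (6) and (12), this bound persists. As $\delta$ is arbitrary, $\zeta_i(k)\to0$. Hence $y_i(k)\to0$, which is (D). ∎

### 3.3 Proof of Theorem 2

*The bound (4).* Fix $N$ and put $B=1+E(N)$.

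First apply Lemma 2 with $\Omega=\{\mu\}$. By (8), the convex function $\Theta=\sqrt{1+Q_\Omega}$ satisfies $\Theta^+-\bar\Theta\le Cc\rho$. By (7), $\sum_i\pi_i(N)\|u_i(N)\|\le CB$. Applying (7) to the affine function $u$ and using (9), we get

$$\|\langle cb+n\rangle_N\|\le CB. \tag{13}$$

Next take $\Omega=\mu+K$. For $\nu\in\Omega$ we have $G(\nu)\ge G(\mu)\ge0$, because $b\perp K$ and $n\ge0$. Lemma 2, (7) and (8) give

$$\Big\langle G(\mu)\big/\sqrt{1+\bar Q_{\mu+K}}\Big\rangle_N\le CB. \tag{14}$$

To remove the denominator, fix $\delta$ so that $C\delta\le1/(2m)$ in Lemma 3(iii), and let $\Psi=\sqrt F$. By Lemma 3 and (8), there are positive constants $C_1,\alpha,R_0$ such that

- $\Psi^+\le\bar\Psi+C_1c$ at every pair;
- $\Psi^+\le\bar\Psi-\alpha c$ if $\rho\le\delta$ and $\bar\Psi\ge R_0$.

Let $W=[\Psi-R_0-C_1\bar c]_+$, which is convex. Let $\chi$ be the indicator of the pairs with $\bar\Psi\ge R_0+(C_1+\alpha)\bar c$. Then

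$$W^+\le\bar W-\alpha c\chi+(C_1+\alpha)\,c\rho/\delta.$$

For $\rho>\delta$ this follows from the first property. For $\rho\le\delta$ it follows from the second if $\bar\Psi\ge R_0$, and from $W^+=0$ otherwise.

By (7), $\langle c\chi\rangle_N\le CB$. Now $G(\mu)\le Cc$ at every pair, and $\bar Q_{\mu+K}\le C$ where $\chi=0$. Together with (14), this gives $\langle G(\mu)\rangle_N\le CB$. Since

$$G(\mu)=c\big(f_i(x_i(k+1))-f_i(x_i^\star)\big)+\mu^\top(cb+n),$$

(13) and $n\ge0$ yield

$$\big\langle c\big(f_i(x_i(k+1))-f_i(x_i^\star)\big)\big\rangle_N\le CB,\qquad\langle cb\rangle_N\le CB\,\mathbf 1. \tag{15}$$

By convexity, the left-hand sides are at least

$$\sum_iS_i(N)\big(f_i(\hat x_i(N))-f_i(x_i^\star)\big)\qquad\text{and}\qquad\sum_iS_i(N)\big(g_i(\hat x_i(N))-d_i\big).$$

Applying (7) to $y$ and using (6) shows that $|S_i(N)-S(N)/m|\le CB$. Replacing each $S_i(N)$ by $S(N)/m$, we conclude that

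$$f(\hat x(N))-f^\star\le\frac{CB}{S(N)},\qquad g(\hat x(N))\le\frac{CB}{S(N)}\mathbf 1. \tag{16}$$

Finally, $f(x)-f^\star\ge-\mu^\top[g(x)]_+$ on $X$. This proves (4).

*Sufficiency.* Under (P), every limit point of $\hat x(k)$ is optimal by (4), and $X$ is compact.

Under (D), we have seen that $\rho_i(k)\to0$. Applying (7) to $-\log r$ gives $S(N)\ge-\log\max_ir_i(N)\to\infty$. So (D) implies (P).

*Necessity.* Assume that $\hat x(k)\to0$ in every run on $\mathcal P_0$ and $\mathcal P_1$. Some $\omega_1(k_0)$ is positive, since otherwise $\hat x_1$ never leaves its initial value. Large initial multipliers give $x_1(k_0+1)\ne0$. All responses are nonnegative, so $\hat x_1(k)\to0$ forces $S(k)\to\infty$.

Call a set of pairs *negligible* if the total weight $\omega_i(k)$ of its members with $k<N$ is $o(S(N))$. Nonnegativity of the responses gives

$$\big\langle c\,\|x_i(k+1)\|_1\big\rangle_N=\sum_iS_i(N)\|\hat x_i(N)\|_1=o(S(N)). \tag{17}$$

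By (11), in a run on $\mathcal P_t$ the pairs with $\|\ell-t\mathbf 1\|_1>\delta$ are negligible for every $\delta>0$.

Run $\mathcal P_0$ from $\lambda_i(0)=0$. All components of the multipliers stay at most $1+\bar c$, because step 3 does not increase a component of $\ell$ that exceeds one. Also $\mathbf 1^\top g_i(x_i(k+1))=-\|x_i(k+1)\|_1$. Hence (7), applied to $\mathbf 1^\top\lambda$, and (17) give $\langle\mathbf 1^\top n\rangle_N=o(S(N))$.

If $c>\delta$ and $\|\ell\|_1\le\delta/(2m)$, every component of $n$ other than the $i$th is at least $c/(2m)$. The pairs with $c>\delta$ are therefore negligible.

Now run $\mathcal P_1$. By the above, the irregular pairs are negligible. At those pairs $\|\zeta^+\|_1\le\|\bar\zeta\|_1+Cc$. At regular pairs, (12) gives

$$\|\zeta^+\|_1\le\|\bar\zeta\|_1-\tfrac c2\|\bar\zeta\|_1+3c\delta.$$

By (7), the sum of $\omega_i(k)\|\bar\zeta\|_1$ over the regular pairs with $k<N$ is at most $6\delta S(N)+o(S(N))$. Moreover, $\rho\le\|\bar\zeta\|_1+2\delta$ at regular pairs, and $\rho\le2+\bar c$ always. Thus $\limsup_NE(N)/S(N)\le8\delta$. Letting $\delta\to0$ gives (P). ∎

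### 3.4 Proof of Theorem 3

In this proof, constants may also depend on $\sup_kE(k)$ and $\inf_{i,k}\pi_i(k)$.

(a) Take $\Omega=\{0\}$ in Lemma 2, which does not use Assumption 3. Let $V(N)=\max_{k\le N}\sum_i\pi_i(k)\|u_i(k)\|^2/2$. Then $\bar Q_\Omega\le CV(N)$ for $k<N$, and (7) gives

$$\tfrac12\sum_i\pi_i(N)\|u_i(N)\|^2+\langle G(0)\rangle_N\le C\sqrt{1+V(N)}.$$

Since $G(0)\ge-Cc$, applying this at all horizons up to $N$ shows that $V(N)\le C(1+S(N))$. Hence (13) and (15) hold with $B=\sqrt{1+S(N)}$. The derivation of (16) from (15) is unchanged. As $S(N)\to\infty$, all limit points of $\hat x(N)$ are optimal.

(b) Apply Lemma 2 with $\Omega=\{\nu\}$, where $\nu\in\Lambda^\star$. As in the derivation of (13), the sequences $u_i(k)$, and hence $\lambda_i(k)$, are bounded. Then (7), applied to $Q_\Omega$, shows that the nonnegative terms $G(\nu)$ are summable over all pairs.

For $\nu,\nu'\in\Lambda^\star$, the terms $(\nu-\nu')^\top(cb+n)=G(\nu)-G(\nu')$ are therefore absolutely summable. So are the terms $c\,h(y^+)$. By (9), the vector $v(k)$ with entries $(\nu-\nu')^\top u_i(k)$ satisfies

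$$v(k+1)=A(k)v(k)+\epsilon(k),\qquad\sum_k\|\epsilon(k)\|<\infty.$$

By ergodicity and dominated convergence, its entries have a common limit.

Now let $\nu$ and $\nu'$ be limit points of the estimates of any two agents, possibly the same one. They belong to $\Lambda^\star$ by Theorem 1. Since $u_i(k)-\lambda_i(k)\to0$, the common limit equals both $(\nu-\nu')^\top\nu$ and $(\nu-\nu')^\top\nu'$. Hence $\nu=\nu'$. ∎

### 3.5 Proof of Theorem 4

Rule (3) makes $z_{ii}(k+1)=1/m$. By induction, all ledger entries lie in $[0,1/m]$, and $c\in[0,1]$. Thus $y\le0$, $\|y\|_1=r$ and $c\le2\bar r$. By (6),

$$c\rho\le3c\bar r\le6cr^+=6(\bar r-r^+).$$

Applying (7) to $r$ gives $E(N)\le6$. In particular, statement 3 implies statement 2.

*Statement 2 implies statement 1.* Fix $j$ and $s$. Let $q(s)=\mathbf 1$, $q(k+1)=P_jA(k)q(k)$ and $M=1/\min_ir_i(s)$. We claim that

$$z_{ij}(k)\le1-q_i(k)+Mr_i(k)\qquad(k\ge s).$$

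For $k=s$ or $i=j$ this holds because $z_{ij}\le1$. For $i\ne j$ it follows by induction from $z_{ij}^+=\bar z_{ij}/(1+c)$ and (6).

By (D), $\limsup_k\|q(k)\|_\infty\le1-1/m$. So from every starting time, some finite block of the product in (L) has $\infty$-norm at most $1-1/(2m)$. Concatenating such blocks proves (L).

*Statement 1 implies statement 3.* The sequence $r^*(k)=\max_ir_i(k)$ is non-increasing. It suffices to show that its limit $r_\infty$ is zero. Fix $j$ and $s$, and consider the convex function

$$\Theta(y)=r+\tfrac m2\,(y^j)^2.$$

For $i\ne j$, the local update increases $|y^j|$ by $cz_{ij}^+\le c/m$, to a value at most $r^+$. So the second term increases by at most $cr^+$. The first decreases by exactly $cr^+$, and hence $\Theta^+\le\bar\Theta$. For $i=j$ and $k\ge s$, we have $\Theta^+=r^+\le r^*(s)$.

The vector $v(k)$ with entries $[\Theta_i(k)-r^*(s)]_+$ thus satisfies $0\le v(k+1)\le P_jA(k)v(k)$ for $k\ge s$. By (L) it tends to zero, for each $j$.

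At time $k$, choose $i$ with $r_i(k)=r^*(k)$, and $j$ with $|y^j_i(k)|\ge r^*(k)/m$. Letting $k\to\infty$ gives

$$r_\infty+\frac{r_\infty^2}{2m}\le r^*(s).$$

Letting $s\to\infty$ gives $r_\infty=0$. ∎

### 3.6 Proofs of the corollaries

We need a contraction estimate of the kind found in [15, 21]. It is proved in the Appendix.

**Lemma 4.** *Let the weights be doubly stochastic with $a^i_i\ge\eta$. If $\sum_{l=s}^{k-1}\operatorname{fl}_U(l)\ge1$ for every nonempty proper $U$, then $\|\Phi(k,s)-J\|_2\le q$, where $q=(1-\eta/(4m^3))^{1/2}$.*

For a common step-size, $r_i(k)=r(k)=\prod_{s<k}(1+c(s))^{-1}$, and (2) gives

$$Z(k)-J=-r(k)J+\sum_{s<k}c(s)\frac{r(k)}{r(s)}\big(\Phi(k,s+1)-J\big). \tag{18}$$

*Proof of Corollary 1.* Assume (5) and fix $\tau$. Partition the times after a large $k_0$ into consecutive intervals of the form $I(\cdot,\tau)$. In (18), the first term and the terms with $s<k_0$ vanish in the limit, since $r(k)\to0$. By Lemma 4, the other terms have total norm at most $\tau(1+1/(1-q))$. As $\tau$ is arbitrary, (D) holds.

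Conversely, assume (D). Let $\mathbf 1_U$ be the indicator vector of $U$, and put $\psi(k)=\mathbf 1_U^\top(Z(k)-J)\mathbf 1_U$. Then $\psi(k)\to0$, and (6) gives

$$\psi(k+1)-\psi(k)=\mathbf 1_U^\top(A(k)-I)(Z(k)-J)\mathbf 1_U+c(k)\Big(|U|-\frac{|U|^2}m-\psi(k+1)\Big).$$

The first term on the right is $o(1)\operatorname{fl}_U(k)$, because $\|(A(k)-I)^\top\mathbf 1_U\|_1=2\operatorname{fl}_U(k)$. The second is at least $(1/2-o(1))\,c(k)$. If (5) failed for infinitely many $k$, summing over $I(k,\tau)$ would give $o(1)\ge\tau/2-o(1)$, a contradiction.

For $c(k)=\beta/(k+1)$, the interval $I(k,\tau)$ ends at $(e^{\tau/\beta}+o(1))k$. So (5) implies the stated connectivity. Conversely, for small $\varepsilon$ and large $k$, this interval contains $\lceil1/\eta\rceil$ disjoint intervals of the form $[l,(1+\varepsilon)l]$. Each carries flow at least $\eta$ into every $U$. ∎

*Proof of Corollary 2.* By Theorems 3 and 4, it suffices to check (L), ergodicity and $\inf_{i,k}\pi_i(k)>0$.

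(a) Here $\pi_i=1/m$, and Lemma 4 gives ergodicity. In the recursion $v(k+1)=P_jA(k)v(k)$ with $v(s)=\mathbf 1$, the total mass removed by $P_j$ is at most $m$. It is therefore an averaging recursion with summable perturbations, and its entries have a common limit. This limit is zero because $v_j(k)=0$ for $k>s$. Thus (L) holds.

(b) Every entry of $\Phi(k+(m-1)T,k)$ is at least $\eta'=\eta^{(m-1)T}$, since the set of agents influenced by a given agent grows every $T$ iterations until it contains all of them. This gives ergodicity and, by (1), $\pi_i(k)\ge\eta'$. It also shows that any $(m-1)T+1$ consecutive factors in (L) have a product of $\infty$-norm at most $1-\eta'$.

Finally, suppose that $\sum_{k\ge s}\operatorname{fl}_U(k)\le1/2$ and take $j\notin U$. In the recursion of part (a), $\min_{i\in U}v_i(k)$ decreases by at most $\operatorname{fl}_U(k)$ at each step. It stays at least $1/2$, so (L) fails. ∎

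## 4 Examples

**The setting of [1].** There the matrices $\Phi(k,s)$ converge to $J$ geometrically, uniformly in $s$ [2]. By (18), there are $C'$ and $\vartheta\in(0,1)$ such that

$$\rho_i(k)\le r(k)+C'\sum_{s\le k}\vartheta^{k-s}c(s).$$

Since $c(k)\to0$ and $r(k)\to0$, condition (D) holds. Since $\sum_kc(k)^2<\infty$ and $\sum_kc(k)r(k)\le1+\bar c$, the sum $E(k)$ is bounded. Theorem 3 gives both theorems of [1], the primal one without Slater's condition.

For $c(k)=1/\sqrt{k+1}$, the same estimate and (4) give the familiar rate $O(\log k/\sqrt k)$.

**Optimization without consensus.** For $c(k)=1/(k+1)$, we have $Z(k)=\frac1{k+1}\sum_{s=1}^k\Phi(k,s)$. So (D) is Cesàro convergence of the backward products to $J$. It holds when every $A(k)$ is the same cyclic permutation of the $m$ agents, although such weights never average anything.

With $g_i\equiv0$, the estimates then rotate forever inside $\Lambda^\star=\mathbb R^p_+$. Hence Theorem 1 cannot assert convergence to a common point under (D) alone.

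**Primal convergence without dual convergence.** Keep $c(k)=1/(k+1)$. Let $A(k)=I$ for $2^{l^2}\le k<2^{l^2+1}$, $l\ge1$, and $A(k)=J$ otherwise. Condition (D) fails by Corollary 1.

Outside these blackouts $\rho_i(k)=2/(k+1)$, and each blackout adds a bounded amount to $E$. Hence $E(N)=O(\sqrt{\log N})$, while $S(N)\sim\log N$. So (P) holds, and it is strictly weaker than (D).

**Push-sum weights.** Let $B(k)$ be column-stochastic with positive diagonal, and let $v(k+1)=B(k)v(k)$ with $v(0)=\mathbf 1$. Put

$$a^i_j(k)=\frac{B_{ij}(k)v_j(k)}{v_i(k+1)},\qquad c_i(k)=\frac{c(k)}{v_i(k+1)}.$$

Then $\pi=v/m$ satisfies (1), and $\omega_i(k)=c(k)/m$. Algorithm 1 becomes a push-sum scheme of the type studied in [4, 5], with a causal step 4. Theorems 1 and 2 characterize its convergence whenever these step-sizes are bounded.

## 5 Concluding remarks

The convergence of distributed dual decomposition on all problems satisfying Assumptions 1–3 is decided by one linear recursion. Agents that run this recursion can choose their own step-sizes, and their multipliers converge on every network on which any bounded choice would succeed.

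Three questions remain open here. Theorem 3(b) gives only a sufficient condition for convergence to a single multiplier when $\Lambda^\star$ is not a singleton. For general row-stochastic weights, we do not have a causal replacement for $\pi$ in step 4. Finally, we do not know whether the equivalence in Theorem 4 can be achieved by a rule that averages a number of scalars independent of $m$.

## Appendix

**Proof of Lemma 4.** Let $v(s)$ be a unit vector orthogonal to $\mathbf 1$, and let $v(l+1)=A(l)v(l)$. The entries of $v(s)$ have range at least $m^{-1/2}$. So there is a set $U$ for which

$$\Gamma(l)=\min_{i\in U}v_i(l)-\max_{i\notin U}v_i(l)$$

satisfies $\Gamma(s)\ge\gamma=m^{-3/2}$.

Let $\sigma(l)$ be the sum of $a^i_j(l)|v_i(l)-v_j(l)|$ over the ordered pairs with exactly one index in $U$. Then $\Gamma(l+1)\ge\Gamma(l)-\sigma(l)$. Whenever $\Gamma(l)\ge\gamma/2$, we have $\sigma(l)\ge\frac\gamma2\operatorname{fl}_U(l)$, and double stochasticity gives

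$$\|v(l)\|^2-\|v(l+1)\|^2=\sum_i\sum_{j<j'}a^i_ja^i_{j'}(v_j-v_{j'})^2\ge\eta\sum_{i\ne j}a^i_j(v_i-v_j)^2\ge\frac{\eta\gamma}2\sigma(l).$$

Sum over $l=s,\dots,k-1$, stopping just before the first $l$ with $\Gamma(l)<\gamma/2$, if there is one. The corresponding $\sigma(l)$ add up to at least $\gamma/2$. This follows from the drop of $\Gamma$ if we stop early, and from the flow assumption otherwise. As $\|v(l)\|$ never increases, $\|v(k)\|^2\le1-\eta\gamma^2/4$. ∎
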